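# Square-root approximation of the covering-type k-violation semidefinite program, with an optimal exponent under randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider covering semidefinite programs in which up to $k$ eigenvalues may fall below the required level. The diagonal case is the covering-type $k$-violation linear program, for which Takazawa, Mizuno and Kitahara obtained the ratio $k+1$. We give a deterministic $O(\sqrt{k\log k})$-approximation algorithm for the matrix problem. More generally, it approximately maximizes the $(k+1)$-th smallest eigenvalue of a weighted sum of positive semidefinite matrices over any polytope of nonnegative weights. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $O(k^{1/2-\varepsilon})$, even for rank-one matrices and a single budget constraint. For a single budget constraint and matrices of order $m$, we also obtain the ratio $O(\sqrt{m-k}\,\log(m-k))$.

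## 1 Introduction

A covering model often tolerates a few failures. In a linear program, a failure is a violated row. In a semidefinite program, it is a direction left uncovered, so the exceptions form a subspace. This leads to the covering-type $k$-violation semidefinite program (CKVSDP):

$$
\begin{array}{ll}
\min & \sum_{j=1}^n c_jx_j\\
\text{s.t.} & \sum_{j=1}^n x_jA_j+Z\succeq I,\\
& \operatorname{tr}Z\le k,\\
& x\ge 0,\quad Z=Z^T=Z^2,
\end{array}\tag{1}
$$

where $c_j>0$, the $A_j$ are positive semidefinite matrices of order $m$, and $0\le k<m$. All data are rational.

Write $A(x)=\sum_jx_jA_j$, and let $\lambda_1\le\dots\le\lambda_m$ denote eigenvalues. A vector $x\ge0$ is feasible in (1) for some $Z$ exactly when $\lambda_{k+1}(A(x))\ge1$. By scaling, (1) is therefore the case $X=\{x\ge0: c^Tx=1\}$ of

$$
\Lambda=\max_{x\in X}\ \lambda_{k+1}(A(x)),\tag{2}
$$

with the same approximation ratios. We allow $X\subseteq\mathbb R^n_+$ to be any nonempty polytope given by rational inequalities.

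For diagonal matrices, (1) is the covering-type $k$-violation linear program, which Qiu et al. [15] proved strongly NP-hard. Takazawa, Mizuno and Kitahara [18] gave algorithms with ratios $k+1$ and $m-k$. They also showed that the natural relaxation has gap $k+1$, so that progress requires a different method. Dinitz and Gupta [6] gave a ratio polylogarithmic in the row and column sparsities.

Diagonal instances of (2) include joint covering chance constraints with equally likely scenarios. For these, the ratio $k+1$ is due to Ahmed and Xie [1], and Jiang and Xie [11] proved the same tight ratio for a hinge-loss method. Non-diagonal instances include the reweighted graph eigenvalues of Kwok, Lau and Tung [13], who use the sum of the smallest eigenvalues as a concave substitute. That substitute gives the ratio $k+1$ for all of (2). We know of no earlier ratio $O(k^{1-\varepsilon})$ for the matrix problem.

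This paper determines the optimal exponent of $k$, assuming the randomized Exponential Time Hypothesis (ETH). This hypothesis says that, for some $\delta>0$, 3SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{\delta n})$.

- Problem (2) has a deterministic $O(\sqrt{k\log k})$-approximation algorithm (Theorem 1).
- Under randomized ETH, no polynomial-time algorithm for (1) has ratio $(k+1)^{1/2-\varepsilon}L^{o(1)}$, where $L$ is the input length. This holds for unit costs and rank-one matrices (Theorem 2). In view of [6], it separates (1) from its diagonal case.
- Problem (1) has a deterministic $O(\sqrt{m-k}\,\log(m-k))$-approximation algorithm (Theorem 3).

Thus both ratios of [18] can be replaced by their square roots, up to logarithms, even when the matrices do not commute.

We write $\langle P,Q\rangle=\operatorname{tr}(PQ)$ for symmetric matrices, $Q_+$ for the positive part of $Q$, and $H_t=\sum_{1\le i\le t}1/i$. Projections are orthogonal, and $\|\cdot\|$ is the Euclidean norm. Inside $O(\cdot)$, parameters smaller than 2 are read as 2.

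## 2 An $O(\sqrt{k\log k})$-approximation algorithm

We solve a smooth relaxation with the budget enlarged by a factor $\beta$. Its optimality condition shows that *every* $x\in X$ has small trace on the subspace left uncovered. Hence a short list of directions contains one that is correlated with the unknown optimal subspace, and this lets us repair the solution one dimension at a time.

The relaxation is a squared matrix version of the hinge loss in [11]. Solving one convex program per test direction is an idea from the search for sparse vectors in subspaces [5, 16]. A related square-root trade-off is known for submodular minimization with a cardinality bound [17].

A rational point in the relative interior of $X$ maximizes the rank of $A(x)$. Hence $\Lambda$ is zero or lies between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. We try all powers of two in this range as a scale, discard runs that fail, and keep the best output. We may therefore assume $1\le\Lambda\le2$. Lemmas 1–3 use only $\Lambda\ge1$ and $\beta\ge2$.

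**Algorithm 1**

**Step 1:** Find $x^0\in X$ minimizing
$$f(x)=\operatorname{tr}\big[(I-\beta A(x))_+^2\big].$$
Let $U$ be the span of the eigenvectors of $\beta A(x^0)$ with eigenvalue less than $1/2$, and let $\Pi$ be the projection onto $U$.

**Step 2:** For each $j$, compute an orthonormal eigenbasis of $\Pi A_j\Pi$. Let $\mathcal D$ be the union of these bases. Set $V=U$, $y=2\beta x^0$ and $\omega=2\beta$.

**Step 3:** While $\dim V>k$, solve for each $u\in\mathcal D$ the semidefinite program
$$
\max\{u^Tv:\ x\in X,\ v\in V,\ A(x)\succeq vv^T\}.\tag{3}
$$
Take a solution $(x,v)$ with the largest value over all $u$, and set
$$
y\leftarrow y+\frac{x}{\|v\|^2},\qquad \omega\leftarrow\omega+\frac1{\|v\|^2},\qquad V\leftarrow V\cap v^\perp .
$$
When the loop ends, output $y/\omega$.

The last constraint of (3) is a linear matrix inequality, by the Schur complement. Fix an optimal solution $x^*$ of (2) and a projection $P^*$ of rank $m-k$ with $A(x^*)\succeq P^*$. Let $t_1,\dots,t_m$ be the eigenvalues of $\beta A(x^0)$, and put
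$$
W=(I-\beta A(x^0))_+,\qquad E=\sum_{i=1}^m t_i(1-t_i)_+ .
$$

**Lemma 1.** *We have $E\le2k$, and $\langle\Pi,A(x)\rangle\le 2E/\beta$ for every $x\in X$.*

*Proof.* The value $f(x)$ is the squared Frobenius distance from $\beta A(x)-I$ to the positive semidefinite cone. So $f$ is convex and has a Lipschitz gradient, and $\partial_jf(x^0)=-2\beta\langle W,A_j\rangle$. Optimality of $x^0$ gives
$$
\beta\langle W,A(x)\rangle\le\beta\langle W,A(x^0)\rangle=E\qquad(x\in X).\tag{4}
$$
Since $\Pi\preceq2W$, the second claim follows.

Since $0\preceq W\preceq I$, we have $\langle W,A(x^*)\rangle\ge\langle W,P^*\rangle\ge\operatorname{tr}W-k$. Also $E\le\operatorname{tr}W$. Thus (4) gives $\beta(E-k)\le E$, so $E\le\beta k/(\beta-1)\le2k$. □

**Lemma 2.** *Suppose that $\dim V=k+r$ with $r\ge1$. Then $r\le E$, and the vector chosen in Step 3 satisfies $\|v\|^2\ge r\beta/(2E)$.*

*Proof.* Let $P$ be the projection onto $V\cap\operatorname{range}P^*$. Its rank is at least $r$, and $P\preceq P^*\preceq A(x^*)$. Since $V\subseteq U$, we have $P=\Pi P\Pi$.

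Because $x^*\ge0$, Step 2 gives a representation
$$\Pi A(x^*)\Pi=\sum_{u\in\mathcal D}\alpha_uuu^T,\qquad\alpha_u\ge0 .$$
By Lemma 1, $\sum_u\alpha_u\le2E/\beta$. On the other hand,
$$\sum_u\alpha_u\|Pu\|^2=\langle P,A(x^*)\rangle\ge r .$$
Hence $E>0$, and some $u\in\mathcal D$ has $\|Pu\|^2\ge r\beta/(2E)$. As $\|Pu\|\le1$ and $\beta\ge2$, we get $r\le E$.

For this $u$, the pair $(x^*,Pu/\|Pu\|)$ is feasible in (3) and has value $\|Pu\|$. The chosen solution has at least this value, and its value is at most $\|v\|$. □

**Lemma 3.** *The output belongs to $X$ and satisfies $\lambda_{k+1}(A(y/\omega))\ge1/\omega$, where*
$$\omega\le2\beta+\frac{2E}{\beta}H_E .$$

*Proof.* The output is a convex combination of points of $X$. Step 1 gives $2\beta A(x^0)\succeq I-\Pi$. Summing over the iterations, we obtain
$$A(y)\succeq I-\Pi+\sum_v\frac{vv^T}{\|v\|^2}.$$
The vectors $v$ are mutually orthogonal and lie in $U$. So the right side is the projection onto the orthogonal complement of the final $V$, and its rank is at least $m-k$. Each iteration lowers $r$ by one, so the bound on $\omega$ follows from Lemma 2. □

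**Theorem 1.** *Problem (2), and hence CKVSDP, has a deterministic polynomial-time $O(\sqrt{k\log k})$-approximation algorithm.*

*Proof.* Take $\beta=\max\{2,\lceil\sqrt{2kH_{2k}}\,\rceil\}$. Lemmas 1 and 3 give $\omega\le4\beta$. Since $\Lambda\le2$, the ratio is at most $8\beta$. There are at most $m$ iterations, each solving at most $mn$ programs.

It remains to account for precision. Let $\eta=2^{-\mathrm{poly}(L)}$ be sufficiently small. The ellipsoid method [9], run in the affine hull of $X$, gives a rational near-minimizer $x^0\in X$. As the gradient is Lipschitz, we can ensure (4) up to $\eta$. An approximate eigenbasis gives a rational subspace $U$ with
$$\Pi\preceq2W+\eta I,\qquad I-\Pi\preceq2\beta A(x^0)+\eta I .$$
These are the only properties of $U$ used above, so no eigenvalue gap is needed.

In (3), replace $A(x)$ by $A(x)+\eta I$, which makes the matrix inequality strictly feasible. Round each $v$ to a fixed precision before updating $V$, so that bit lengths stay polynomial. The vectors then remain orthogonal up to the rounding error. All the estimates hold with exponentially small additive errors, which affect only the constant in the ratio. □

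## 3 A lower bound on the approximation ratio

We first show that CKVSDP contains a geometric problem. For rational matrices $B$ and $C$ with $n$ columns, let
$$\rho(B,C)=\max\{\|B\xi\|:\ C\xi=0,\ \|\xi\|_1\le1\}.$$
The link between $\ell_1$-norms and sums of rank-one matrices used here goes back to Elfving [8].

**Lemma 4.** *Suppose that $B$ has $d$ rows and $\rho=\rho(B,C)>0$. In polynomial time we can construct an instance of (2) on the standard simplex, with matrices of rank at most one and $k=d-1$, such that $\rho^2/4\le\Lambda\le\rho^2$.*

*Proof.* After deleting dependent rows, $C$ has full row rank $m_0$. Let $K$ be the matrix with the rows of $TC$ followed by those of $B$, for a large number $T$. Put $A_j=K_jK_j^T$, where $K_j$ is the $j$-th column. The order is $m_0+d$, so $\lambda_{k+1}$ is the $(m_0+1)$-th largest eigenvalue.

Let $x$ be in the simplex, and put $J=\operatorname{diag}(\sqrt{x_j})$. Then $A(x)=(KJ)(KJ)^T$. The equation $CJ\zeta=0$ defines a subspace of codimension at most $m_0$. On this subspace,
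$$\|KJ\zeta\|=\|BJ\zeta\|\le\rho\|J\zeta\|_1\le\rho\|\zeta\|.$$
The Courant–Fischer theorem gives $\Lambda\le\rho^2$.

For the other direction, compute positive rationals $\rho_0\le\rho$ and $\sigma$ such that $\|C^Tg\|\ge\sigma\|g\|$ for all $g$. A basis of $\ker C$ gives the first, and determinant bounds give the second. Put $\theta=\rho_0^2/(2\|B\|_F^2)\le1$, and choose $T$ with $\theta T^2\sigma^2\ge n\|B\|_F^2$.

Let $\xi$ attain $\rho$, and put $b=B\xi/\rho$ and $x_j=|\xi_j|/2+1/(2n)$. The Cauchy–Schwarz inequality gives $\sum_j|\xi_j|A_j\succeq(K\xi)(K\xi)^T$, and $K\xi=(0,\rho b)$. So for every $z=(g,tb)$ with $g\in\mathbb R^{m_0}$ and $t\in\mathbb R$,
$$
\begin{aligned}
z^TA(x)z&\ge\frac{t^2\rho^2}2+\frac{\theta}{2n}\|TC^Tg+tB^Tb\|^2\\
&\ge\frac{t^2\rho^2}2+\frac\theta{2n}\Big(\frac{T^2\sigma^2\|g\|^2}2-t^2\|B\|_F^2\Big)\ \ge\ \frac{\rho^2}4\|z\|^2 .
\end{aligned}
$$
The last step uses $\rho\le\|B\|_F$. These vectors $z$ form a subspace of dimension $m_0+1$, so $\Lambda\ge\rho^2/4$. □

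Next we reduce the $a$-Clique problem to approximating $\rho$. We use signed tables with exactly matching marginals, a real version of the super-assignments of Dinur, Kindler, Raz and Safra [7]. Encoding a clique by a linear code follows Lin [14], and checking consistency through short fingerprints follows [12]. To our recollection, tables indexed by Reed–Solomon values also occur in OpenAI's 2026 hardness proof for the closest vector problem. We use no theorem from these works.

Fix $a\ge2$, and let $\Gamma$ be a simple graph on $N$ vertices, with $N$ large in terms of $a$. Choose a prime $p$ with $N^{1/a}\le p\le2N^{1/a}$, let $\mathbb F=\mathbb F_p$, and name the vertices by distinct elements of $\mathbb F^a$. Let $q$ be the largest integer such that
$$100a^2q^{2a+2}\le p.\tag{5}$$
We regard $1,\dots,q$ as elements of $\mathbb F$.

For an $a$-tuple $z$ of scalars or vectors over $\mathbb F$, write $z(u)=\sum_{i=1}^az_iu^{i-1}$. For $h\in\mathbb F^a$, the inner product $h\cdot s$ is applied to a tuple of vectors entry by entry. In particular, $(h\cdot z)(u)=h\cdot z(u)$.

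The real variables are arranged in three families of tables:

- $y_v(s)$ with $s\in\mathbb F^a$, for each $v\in\{1,\dots,q\}$;
- $w_h(\gamma)$ with $\gamma\in\mathbb F^a$, for each $h\in\mathbb F^a$;
- $e_{iju}(s)$ with $s=(s_1,s_2,s_3)\in(\mathbb F^a)^3$, for each $1\le i<j\le a$ and $u\in\mathbb F$. This entry is fixed to zero unless $s_1$ and $s_2$ are adjacent vertices.

For all $h,v,i,j,u$ we impose
$$
\sum_{s:\ h\cdot s=b}y_v(s)=\sum_{\gamma:\ \gamma(v)=b}w_h(\gamma)\qquad(b\in\mathbb F),\tag{6}
$$
$$
\sum_{s:\ h\cdot s=b}e_{iju}(s)=\sum_{\gamma:\ (\gamma_i,\gamma_j,\gamma(u))=b}w_h(\gamma)\qquad(b\in\mathbb F^3).\tag{7}
$$
The *weight* of a solution is
$$\operatorname{avg}_v\|y_v\|_1+\operatorname{avg}_h\|w_h\|_1+\operatorname{avg}_{i,j,u}\|e_{iju}\|_1 .$$
Let $y$ be the concatenation of the tables $y_v$.

**Lemma 5.** *If $\Gamma$ has an $a$-clique, then (6) and (7) have a solution of weight 3 in which $y$ is a 0–1 vector with $q$ ones. Otherwise, every solution of weight at most 1 satisfies $\|y\|^2\le10a$.*

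*Proof.* Given a clique $z=(z_1,\dots,z_a)$, let $y_v$, $w_h$ and $e_{iju}$ be the indicators of $z(v)$, $h\cdot z$ and $(z_i,z_j,z(u))$, respectively. This proves the first claim.

Now suppose that there is no $a$-clique, and take a solution of weight at most 1. Then $\|y\|_1\le q$. Define
$$\mathcal H=\{(v,s):|y_v(s)|\ge1/q\},\qquad S^2=\sum_{(v,s)\in\mathcal H}y_v(s)^2,$$
with $S\ge0$. We have $|\mathcal H|\le q^2$ and $\|y\|^2\le S^2+1$.

Let $\mathcal L$ consist of those $z\in(\mathbb F^a)^a$ for which $(v,z(v))\in\mathcal H$ for at least $a$ values of $v$. By interpolation, $|\mathcal L|\le q^{2a}$. For each $z\in\mathcal L$, fix $i<j$ such that $z_i,z_j$ are not a pair of adjacent vertices. Write $e^z_u=e_{iju}$ and $s^z_u=(z_i,z_j,z(u))$. Then $e^z_u(s^z_u)=0$.

For $h\in\mathbb F^a$, define the collision errors
$$
\Delta_1=\sum_{(v,s)\in\mathcal H}|y_v(s)|\sum_{\substack{s'\ne s\\ h\cdot s'=h\cdot s}}|y_v(s')|,
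\qquad
\Delta_2=\sum_{z\in\mathcal L}\operatorname{avg}_u\sum_{s:\ h\cdot s=h\cdot s^z_u}|e^z_u(s)| .
$$
A uniformly random $h$ gives two distinct vectors, or two distinct triples, the same image with probability at most $1/p$. Also $\operatorname{avg}_u\|e^z_u\|_1\le a^2$. Hence $\mathbb E\Delta_1\le q^2/p$ and $\mathbb E\Delta_2\le a^2q^{2a}/p$. Consider the following conditions:

1. $\|w_h\|_1\le2$.
2. $\Delta_1+q\Delta_2\le1/2$.
3. $h\cdot s\ne h\cdot s'$ for all distinct $(v,s),(v,s')\in\mathcal H$.

By Markov's inequality and (5), they fail with probabilities at most $1/2$, $1/25$ and $q^4/p\le1/100$. Fix an $h$ satisfying all three, and put
$$\Phi(\gamma)=\sum_{(v,s)\in\mathcal H:\ h\cdot s=\gamma(v)}y_v(s).$$
Multiply (6), with $b=h\cdot s$, by $y_v(s)$ and sum over $\mathcal H$. This gives
$$S^2\le\Delta_1+\sum_\gamma w_h(\gamma)\Phi(\gamma).\tag{8}$$

First let $\gamma\notin h\cdot\mathcal L$. By condition 3, the sum defining $\Phi(\gamma)$ has at most one term for each $v$. If it had $a$ or more terms, interpolation through $a$ of them would give some $z\in\mathcal L$. The polynomials of $h\cdot z$ and $\gamma$ would then agree at $a$ points, so $\gamma=h\cdot z$, a contradiction. Thus there are fewer than $a$ terms, and $|\Phi(\gamma)|\le\sqrt a\,S$.

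Next let $\gamma=h\cdot z$ with $z\in\mathcal L$. We have $|\Phi(\gamma)|\le\|y\|_1\le q$. Equation (7), with $b=h\cdot s^z_u$, gives
$$
|w_h(\gamma)|\le\sum_{s:\ h\cdot s=h\cdot s^z_u}|e^z_u(s)|+\sum_{\substack{\gamma'\ne\gamma\\ \gamma'(u)=\gamma(u)}}|w_h(\gamma')| .
$$
Distinct polynomials of degree less than $a$ agree at fewer than $a$ points, so the last sum has average at most $2a/p$ over $u$. Therefore
$$\sum_{\gamma\in h\cdot\mathcal L}|w_h(\gamma)|\le\Delta_2+2aq^{2a}/p .$$

Substituting both cases into (8), we get
$$S^2\le\Delta_1+2\sqrt a\,S+q\Delta_2+2aq^{2a+1}/p\le2\sqrt a\,S+1 .$$
Hence $S\le3\sqrt a$ and $\|y\|^2\le10a$. □

The gap in $\|y\|^2$ is of order $q$. It survives compression to about $q^2$ dimensions, which is the source of the exponent $1/2$.

**Theorem 2.** *Let $0<\varepsilon<1/2$. Suppose that a randomized polynomial-time algorithm has ratio $(k+1)^{1/2-\varepsilon}L^{o(1)}$ for CKVSDP with unit costs and rank-one matrices. Then there is a constant $c$ such that, for every fixed $a$, the $a$-Clique problem has a bounded-error algorithm with running time $O_a(N^c)$. In particular, randomized ETH fails.*

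*Proof.* The vector $y$ has $n_0=qp^a$ coordinates. Let $d=\lceil q^2\ln(9n_0)\rceil$, and let $R$ be a $d\times n_0$ matrix of independent random signs.

We use the standard net argument for restricted isometries [2]. For fixed unit vectors $g$ and $y$, Hoeffding's inequality gives $\Pr[g^TRy>3\sqrt d]\le e^{-9d/2}$. Take a $1/4$-net of the unit sphere of $\mathbb R^d$, and one of the unit sphere of each coordinate subspace of dimension $q^2$ in $\mathbb R^{n_0}$. We can choose these nets to give at most $9^d(9n_0)^{q^2}\le(9e)^d$ pairs $(g,y)$. An operator norm is at most twice the maximum over such nets. So, with probability at least $1-e^{-d}$, every $y$ with at most $q^2$ nonzero entries satisfies $\|Ry\|\le6\sqrt d\,\|y\|$.

Split an arbitrary $y$ into blocks of $q^2$ coordinates in decreasing order of absolute value. The Euclidean norm of each block after the first is at most $1/q$ times the $\ell_1$-norm of its predecessor. On the same event, therefore,
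$$\|Ry\|\le6\sqrt d\,\big(\|y\|+\|y\|_1/q\big)\qquad\text{for all }y.\tag{9}$$

Rescale the table entries to a vector $\xi$ whose $\ell_1$-norm is the weight. Write (6) and (7) as $C\xi=0$, and define $B$ by $B\xi=Ry$.

If $\Gamma$ has no $a$-clique, Lemma 5 and (9) give
$$\rho^2\le36d(\sqrt{10a}+1)^2\le625ad .$$
If it has one, take the 0–1 vector $y$ of Lemma 5. Then $\|Ry\|^2$ has mean $dq$ and variance at most $2dq^2$. With probability at least $1-8/d$ it is at least $dq/2$, and then $\rho^2\ge dq/18$.

We answer "no" if $\rho=0$, which linear algebra detects. Otherwise we apply Lemma 4 and discard zero matrices. With probability tending to one,
$$\Lambda\ge dq/72\ \text{ if there is an $a$-clique},\qquad\Lambda\le625ad\ \text{ otherwise}.$$
These bounds differ by the factor $q/(45000a)$.

There are $O_a(N^4)$ variables and equations. So the length $L$ and the construction time are polynomial in $N$, with an exponent independent of $a$. Moreover,
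$$q=\Theta_a\big(N^{1/(2a^2+2a)}\big),\qquad k+1=d=O_a(q^2\log N).$$
The assumed ratio is thus at most $q^{1-2\varepsilon}N^{o(1)}=o(q)$. For large $N$ the algorithm distinguishes the two cases, which proves the first claim.

For the last claim, the sparsification lemma [10] lets us consider 3CNF formulas with $n$ variables and $O(n)$ clauses. Split the clauses into $a$ groups of nearly equal size. Take a vertex for each satisfying assignment to the variables of a group, and join consistent assignments of different groups. The graph has at most $a2^{O(n/a)}$ vertices, and it has an $a$-clique exactly when the formula is satisfiable. Taking $a$ large contradicts randomized ETH. □

## 4 Discussion

Lemma 4 also has an algorithmic consequence. For convex bodies in $\mathbb R^d$ given by an oracle, the width can be approximated within $O(\sqrt{d/\log d})$, and this is essentially optimal in that model [4]. For zonotopes, the exponent can be halved.

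**Corollary 1.** *The width of a full-dimensional zonotope in $\mathbb R^d$, given by rational generators, can be approximated within $O((d\log d)^{1/4})$ in deterministic polynomial time.*

*Proof.* Let the zonotope be $\sum_j[-g_j,g_j]$, and let $G$ have rows $g_j^T$. The width is $2\min_{\|w\|=1}\|Gw\|_1$. Choose $B$ and $C$ with $BG=I$ and $\ker C=\operatorname{range}G$. Then the width is $2/\rho(B,C)$, and Lemma 4 and Theorem 1 approximate $\rho^2$ within $O(\sqrt{d\log d})$. □

Finally, we treat the case in which $\ell=m-k$ is small. We consider (1), and absorb the costs into the matrices so that $X$ is the standard simplex. We choose the scale so that $2\le\Lambda\le4$.

If the trace on $U$ is $O(\ell)$, Lemma 3 already gives the desired bound. Otherwise we cover $\ell$ dimensions inside $U$ greedily, in the spirit of restricted invertibility [3].

**Algorithm 2**

**Step 1:** If $\lambda_{k+1}(A_j)\ge1$ for some $j$, output the $j$-th unit vector. Otherwise replace each $A_j$ by $(A_j-I)_+$.

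**Step 2:** Run Step 1 of Algorithm 1 with $\beta=1+\lceil\sqrt\ell\,\rceil$. Put $G_j=\beta\Pi A_j\Pi$ and $D=\sum_jx^0_j\operatorname{tr}G_j$. If $\dim U\le k$ or $D\le14\ell$, complete Algorithm 1 and stop.

**Step 3:** Let $Q_j(\theta)$ be the spectral projection of $G_j$ for the eigenvalues that are at least $\theta$. Set $Y=0$ and $y=0$. While $\operatorname{tr}Y<12\ell$, consider the pairs $(j,\theta)$ such that $\theta\ge1$ is an eigenvalue of $G_j$ and $Q=Q_j(\theta)$ satisfies $\langle Q,Y\rangle\le\operatorname{tr}Q$. Choose one maximizing $\theta\operatorname{tr}Q$, add $Q$ to $Y$, and add $2\beta/\theta$ to $y_j$. When the loop ends, output $y/\|y\|_1$.

**Theorem 3.** *Algorithm 2 is a polynomial-time $O(\sqrt{m-k}\,\log(m-k))$-approximation algorithm for CKVSDP.*

*Proof.* An output in Step 1 has ratio at most 4. Otherwise the new matrices have rank less than $\ell$. The replacement lowers $A(x)$ by a matrix between $0$ and $I$. So the new optimum is at least 1, and every solution is at least as good for the original matrices.

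If $\dim U\le k$, Algorithm 1 ends with $\omega=2\beta$. If $\dim U>k$ and $D\le14\ell$, then fewer than $\ell$ of the $t_i$ are at least $1/2$, so $E\le D+\ell/4\le15\ell$. Lemma 3 then gives $\omega=O(\sqrt\ell\log\ell)$.

Suppose that Step 3 is reached. Give the pairs $(j,\theta)$ with $\theta\ge1$ and $Q=Q_j(\theta)\ne0$ the measure $d\mu=x_j^0\,d\theta$. Since $\int_1^\infty Q_j(\theta)\,d\theta=(G_j-I)_+$ and $\operatorname{rank}G_j<\ell$, we have
$$\int Q\,d\mu\preceq\beta\Pi A(x^0)\Pi\preceq I/2,\qquad D':=\int\operatorname{tr}Q\,d\mu\ge D-\ell>13\ell .$$
Splitting the integral at $\theta=D'$ also gives $\int\theta^{-1}d\mu\le\ln D'+1$.

Draw a pair from the probability measure $\operatorname{tr}Q\,d\mu/D'$. While $\operatorname{tr}Y<12\ell$,
$$
\mathbb E\,\frac{\langle Q,Y\rangle}{\operatorname{tr}Q}\le\frac{\operatorname{tr}Y}{2D'}<\frac6{13},
\qquad
\mathbb E\,\frac1{\theta\operatorname{tr}Q}\le\frac{1+\ln D'}{D'}\le\kappa:=\frac{1+\ln(13\ell)}{13\ell}.
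$$
By Markov's inequality, some pair satisfies both $\langle Q,Y\rangle\le\operatorname{tr}Q$ and $1/\theta\le2\kappa\operatorname{tr}Q$. Raising $\theta$ to the nearest eigenvalue at or above it leaves $Q$ unchanged. So the algorithm finds such a pair.

There are at most $12\ell$ iterations, and the last one has $1/\theta\le1$. Therefore
$$\|y\|_1\le2\beta(24\ell\kappa+1)=O(\sqrt\ell\log\ell).$$

Each iteration increases $\operatorname{tr}Y^2$ by $\operatorname{tr}Q+2\langle Q,Y\rangle\le3\operatorname{tr}Q$, so $\operatorname{tr}Y^2\le3\operatorname{tr}Y$. As $Y$ is a sum of projections, $\operatorname{rank}Y\le\operatorname{tr}Y$. Let $s$ be the number of eigenvalues of the final $Y$ that are at least $1/2$. Their sum is at least $\operatorname{tr}Y/2$, so
$$(\operatorname{tr}Y/2)^2\le s\operatorname{tr}Y^2\le3s\operatorname{tr}Y .$$
Hence $s\ge\operatorname{tr}Y/12\ge\ell$. The corresponding eigenvectors lie in $U$, and $\Pi A(y)\Pi\succeq2Y$ because $G_j\succeq\theta Q_j(\theta)$. Thus $\lambda_{k+1}(A(y))\ge1$, which gives the ratio.

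Precision is handled as in Theorem 1, replacing each matrix to be diagonalized by a nearby one with a rational eigendecomposition. □

Some questions remain open. Theorems 1 and 2 determine the exponent of $k$ under randomized ETH, but not the lower-order factors, and we do not prove NP-hardness of the same gap. Our hard instances have $m$ much larger than $k$, so they do not show that the exponents in Theorem 3 and Corollary 1 are optimal.
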